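# A SHORT PROOF OF THE FINITE-PARTICLE BOUND FOR UNCERTAINTY-AWARE SEQUENTIAL MONTE CARLO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Uncertainty-Aware Sequential Monte Carlo (UA-SMC) samples from a diffusion model under a hard constraint. Its main guarantee bounds the error by an $N^{-1/2}$ term plus the error in its potentials. The existing proof imports the $N^{-1/2}$ term from particle filtering theory. We give a short, self-contained proof. Dividing each particle by its potential at the latest resampling time yields a single identity that holds whether or not the current step resamples. This identity gives both the mean and the variance of a step. Cauchy–Schwarz and one normalization then finish the argument. The proof covers the algorithm's adaptive resampling rule, gives an explicit constant, and replaces bounded weights by one moment condition.

## 1 INTRODUCTION

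Constrained generation asks for samples from a diffusion model conditioned on a feasible set $C$. Anonymous (2027), henceforth *the source*, proposes UA-SMC for this task. It weights particles by a sigmoid estimate of their chance of ending in $C$. The source's main result, its Theorem 2, bounds the error of the resulting $N$-particle measure against the exact constrained target.

One route to this theorem, taken in the source, passes through an approximate target. A total-variation theorem compares the two targets, and a theorem of Crisan & Doucet (2002) compares the particles with the approximate one. The latter contains all the analysis of the particle system, in an induction that renormalizes the error at every step. It also concerns algorithms that always resample, whereas UA-SMC resamples only when its effective sample size (ESS) is small.

A second route uses martingales of unnormalized estimators (Del Moral, 2004). Whiteley et al. (2016) and Webber (2019) treat adaptive resampling this way, and obtain the rate from bounded potentials and control of the particle weights. Golowich et al. (2026) need no such control, but their algorithm resamples at every step.

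### 1.1 Our Contributions

- We describe UA-SMC by one recursion in which resampling and non-resampling steps have the same form. Adaptivity then needs no separate analysis (Section 3).
- We prove the source's Theorem 2 with an explicit constant and a weaker regularity hypothesis. No convergence theorem or lemma of the source is assumed. The particle analysis takes three displayed formulas, and the comparison with the exact target takes two more (Section 4 and Appendix A).

### 1.2 Additional Related Works

The closest argument is Proposition C.4 of Golowich et al. (2026). It bounds the total-variation error of the mean particle measure by a sum of square roots of moments under the base model. Credit for bounding the martingale increments in $L^1$ by such moments belongs to them. When every step resamples, our increment estimate is essentially theirs. Our addition is the recursion (3), which gives that estimate for any adaptive resampling times with no extra step.

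Dividing out selection potentials to estimate the base chain is familiar from rare-event simulation (Del Moral & Garnier, 2005) and weighted ensemble sampling (Aristoff, 2018). Our final ratio identity is standard in particle filtering (Crisan & Doucet, 2002). Mbalawata & Särkkä (2014) also replace bounded weights by moment conditions. Proposition 1 below is due to the source, and we only condense its proof.

### 1.3 Organization

Section 2 fixes the model, algorithm and hypotheses. Section 3 constructs the recursion. Section 4 states the results, and Section 5 compares the argument with earlier ones. Appendix A contains the proofs.

## 2 BACKGROUND

Fix $0\le t<T$. We write $\mu(g)=\int g\,d\mu$, and $\mathbb E_N$ for expectation over the particle system.

### 2.1 Diffusion Models

The reverse diffusion is a Markov chain $\mathbf X_T,\dots,\mathbf X_0$ with law $p_\theta$. Let $P$ be the law of $\mathbf X_{T:t}$. The feasible set is $C=\{x:V(x)\ge\hat V\}$, and $Z=\Pr_\theta(\mathbf X_0\in C)>0$. The exact potential and target are

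$$h_t(x_t)=\Pr\nolimits_\theta(\mathbf X_0\in C\mid \mathbf X_t=x_t),\qquad \pi_t(f)=P(h_tf)/Z,$$

where $P(h_t)=Z$. Let $\hat x_0(x_s)$ be the predicted terminal state and let $\sigma(z)=1/(1+e^{-z})$. Given a sharpness schedule $\alpha_s$, UA-SMC uses

$$\tilde h_s(x_s)=\sigma(\alpha_sr_s(x_s)),\qquad r_s(x_s)=V(\hat x_0(x_s))-\hat V\qquad(s<T),$$

and $\tilde h_T=1$. We regard all potentials as functions of the path. The particle analysis uses only that $0<\tilde h_s\le1$.

The source's *posterior assumption*, which it attributes to Chung et al. (2022), is that $\mathbf X_0$ given $\mathbf X_t=x_t$ has law $\mathcal N(\hat x_0,\Sigma_t)$. Suppressing the argument $x_t$, put

$$\epsilon_t=V(\hat x_0)-V(\mathbf X_0),\qquad \epsilon_t^{(1)}=-\nabla V(\hat x_0)^\top(\mathbf X_0-\hat x_0),\qquad \tau_t^2=\nabla V(\hat x_0)^\top\Sigma_t\nabla V(\hat x_0).$$

Let $\Phi$ be the standard normal CDF and fix $c>0$. The source's error terms are

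$$\mathcal E_t^{\rm Gauss}=\sqrt{\frac{\tau_t}{2\pi}}+\Pr\left(|\epsilon_t-\epsilon_t^{(1)}|>\tau_t^{3/2}\,\middle|\, \mathbf X_t=x_t\right),$$

$$\mathcal E_t^{\rm sig}=\epsilon_{\rm sig}(c)+\frac{|r_t|}{4}\left|\frac c{\tau_t}-\alpha_t\right|,\qquad \epsilon_{\rm sig}(c)=\sup_z|\Phi(z)-\sigma(cz)|.$$

These formulas require that the gradient exist and that $\tau_t>0$. Elsewhere we read them as $+\infty$.

### 2.2 Sequential Monte Carlo

UA-SMC starts from $N$ independent, equally weighted draws of $\mathbf X_T$. For $s=T-1,\dots,t$, it does the following.

1. Extend each path independently by $x_s\sim p_\theta(\cdot\mid x_{s+1})$.
2. Multiply its weight by $G_s=\tilde h_s(x_s)/\tilde h_{s+1}(x_{s+1})$, and normalize the weights.
3. If the ESS is below $N/2$, draw $N$ paths independently according to the weights, and reset the weights to $1/N$.

The resulting weighted empirical measure is $\tilde\pi_t^N$. Our proof allows any test in step 3 that is determined by the history so far.

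The *standard regularity* that the source takes from Crisan & Doucet (2002) includes boundedness of the importance weights, say $G_s\le B$ with $B\ge1$. We need only

$$\kappa_t:=P(\tilde h_t^2/\underline h)<\infty,\qquad\text{where }\ \underline h=\min_{t\le u\le T}\tilde h_u. \tag{1}$$

Bounded weights imply (1). Indeed, $\tilde h_t/\tilde h_u=G_t\cdots G_{u-1}\le B^{T-t}$ and $\tilde h_t\le1$, so $\kappa_t\le B^{T-t}$.

## 3 DIVIDING OUT THE POTENTIAL: OUR PROPOSED APPROACH

### 3.1 One Description for Every Step

Start from $N$ empty paths and group the operations into $K=T-t+1$ *moves*. Move 1 draws $x_T$ and $x_{T-1}$. Move $k\ge2$ performs step 3 at time $T-k+1$ and then, if $k<K$, draws $x_{T-k}$. Let $\mathcal F_k$ be the history after move $k$.

Define the path function $H_k=\tilde h_u$, where $u$ is the time of the latest resampling in moves $1,\dots,k$. If there has been none, take $u=T$, so that $H_k=1$. The weight updates telescope. Hence at time $s$ the weights are proportional to $\tilde h_s$ divided by the potential at the latest resampling.

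Conditionally on $\mathcal F_{k-1}$, move $k$ has three properties.

- **(a)** The function $H_k$ is known, and $\underline h\le H_k\le1$. Both $H_k$ and $H_{k-1}$ depend only on coordinates drawn before move $k$.
- **(b)** The $N$ new paths are independent.
- **(c)** The expected fraction $\omega^n$ of new paths descending from path $n$ is proportional to the value of $H_k/H_{k-1}$ on path $n$.

To see (c), note that if the move resamples, these ratios are the weights up to normalization. If it does not, all the ratios equal 1 and every path has one descendant.

### 3.2 Constructing the Estimator

Let $P_k^n$ be the law on full paths $x_{T:t}$ obtained by taking path $n$ after move $k$ and completing it with the reverse diffusion. Thus $P_0^n=P$, and $P_K^n$ is a point mass. Define positive finite measures by

$$\nu_0=P,\qquad \nu_k(g)=\nu_{k-1}(H_k)\cdot\frac1N\sum_{n=1}^NP_k^n(g/H_k). \tag{2}$$

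We show in Appendix A that they satisfy the recursion

$$\mathbb E_N[\nu_k(g)\mid\mathcal F_{k-1}]=\nu_{k-1}(g). \tag{3}$$

The final weights are proportional to $\tilde h_t/H_K$, so

$$\tilde\pi_t^N(f)=\nu_K(\tilde h_tf)\big/\nu_K(\tilde h_t). \tag{4}$$

## 4 THEORETICAL RESULTS

We state the potential error first, then the particle error, and finally their combination. Appendix A gives the proofs.

**Proposition 1** (Anonymous, 2027). *Under the posterior assumption, $|h_t-\tilde h_t|\le\mathcal E_t^{\rm Gauss}+\mathcal E_t^{\rm sig}$.*

This is the only use of Gaussianity. The next result says that $\nu_K$ estimates the unconstrained path law at the Monte Carlo rate.

**Theorem 1.** *For every $N\ge1$ and bounded measurable $g$,*

$$\mathbb E_N|\nu_K(g)-P(g)|\le K\sqrt{P(g^2/\underline h)/N}.$$

One normalization turns this into the main theorem.

**Theorem 2.** *Assume (1), which holds under standard regularity. For every $N\ge1$ and bounded measurable $f$,*

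$$\mathbb E_N|\pi_t(f)-\tilde\pi_t^N(f)|\le\frac{2\|f\|_\infty}{Z}\left((T-t+1)\sqrt{\frac{\kappa_t}N}+P(|h_t-\tilde h_t|)\right). \tag{5}$$

*Under the posterior assumption it follows that*

$$\mathbb E_N|\pi_t(f)-\tilde\pi_t^N(f)|\le C_t\|f\|_\infty\left(\frac1{\sqrt N}+\frac{\mathbb E_{p_\theta}[\mathcal E_t^{\rm Gauss}(\mathbf X_t)+\mathcal E_t^{\rm sig}(\mathbf X_t)]}{\Pr_\theta(\mathbf X_0\in C)}\right), \tag{6}$$

*with $C_t=2\max\{1,(T-t+1)\sqrt{\kappa_t}/Z\}$.*

Inequality (6) is the source's Theorem 2. Inequality (5) also applies to non-differentiable $V$ and at $t=0$, where $\tau_0=0$.

**Remark 1 (why we prove (5)).** With $C_t$ unspecified, (6) has an immediate proof. Gaussian and logistic tails differ, so $\mathcal E_t^{\rm sig}\ge\epsilon_{\rm sig}(c)>0$. The left side of (6) is at most $2\|f\|_\infty$, so $C_t=2/\epsilon_{\rm sig}(c)$ works. This establishes the printed statement but says nothing about the sampler. The source's argument aims at more: coefficient 2 on the approximation term, and a remainder of order $N^{-1/2}$. Inequality (5) has both, and its proof does not use this shortcut.

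**Remark 2 (the hypothesis).** Since $1/\sigma(z)=1+e^{-z}$,

$$\kappa_t\le1+\sum_{t<u<T}\mathbb E_{p_\theta}\big[e^{-\alpha_ur_u(\mathbf X_u)}\big].$$

Take a time-only schedule and Gaussian transitions with bounded variances. If $V$, $\hat x_0$ and the transition means grow at most linearly, then $|r_u|$ is at most an affine function of the norms of the Gaussian innovations. Hence (1) holds. In contrast, $G_{u-1}$ is an unbounded function whenever $\alpha_ur_u$ is unbounded below.

## 5 COMPARISON WITH EARLIER PROOFS

Table 1 lists the earlier particle analyses closest to ours. The last column gives steps they use that our proof omits.

| Analysis | Adaptive resampling | Steps omitted here |
|---|---|---|
| The source, with Crisan & Doucet (2002) | No | Error induction with renormalization at each time; separate comparison of targets |
| Del Moral et al. (2012) | Yes | Coupling to a system with deterministic resampling times |
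| Whiteley et al. (2016), Theorem 1 | Yes | Backward products of interaction matrices; bounds on weights and on the Feynman–Kac semigroup |
| Webber (2019), Theorem 2.3 | Yes | Separate selection and mutation increments; control of the largest weight |

Table 1: Earlier routes to the particle error.

These works prove more in other directions, such as higher moments and other resampling schemes. Our claim of simplicity concerns Theorem 2. We do not claim to shorten the argument of Golowich et al. (2026) in its own setting of resampling at every step, which does not include UA-SMC.

## 6 CONCLUDING REMARKS

The weights of UA-SMC telescope, so a step without resampling is just the case $H_k=H_{k-1}$ of a general move. One conditional expectation therefore governs the whole particle system and yields the finite-particle bound. We make no claim that the dependence of (5) on $T-t$ or $\kappa_t$ is optimal.

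## A PROOFS OF THEORETICAL RESULTS

**Proof of Proposition 1.** Condition on $\mathbf X_t=x_t$ and drop the index $t$. Then $h=\Pr(\epsilon\le r)$ and $\epsilon^{(1)}\sim\mathcal N(0,\tau^2)$. With $p=\Pr(|\epsilon-\epsilon^{(1)}|>\tau^{3/2})$, it follows that

$$\Phi(r/\tau-\sqrt\tau)-p\ \le\ h\ \le\ \Phi(r/\tau+\sqrt\tau)+p.$$

Since $\Phi$ is $(2\pi)^{-1/2}$-Lipschitz, $|h-\Phi(r/\tau)|\le\mathcal E^{\rm Gauss}$. Since $\sigma$ is $\frac14$-Lipschitz,

$$|\Phi(r/\tau)-\sigma(\alpha r)|\le\epsilon_{\rm sig}(c)+|\sigma(cr/\tau)-\sigma(\alpha r)|\le\mathcal E^{\rm sig}.$$

Adding the two bounds proves the claim. □

**Proof of Theorem 1.** We may assume $P(g^2/\underline h)<\infty$. Write $\mathbb E'$ and $\operatorname{Var}'$ for mean and variance given $\mathcal F_{k-1}$. Let $\psi$ be a nonnegative or bounded measurable function. Then

$$\mathbb E'\Big[\frac1N\sum_nP_k^n(\psi/H_k)\Big]=\sum_n\omega^nP_{k-1}^n(\psi/H_k)=\frac{\sum_nP_{k-1}^n(\psi/H_{k-1})}{\sum_nP_{k-1}^n(H_k/H_{k-1})}=\frac{\nu_{k-1}(\psi)}{\nu_{k-1}(H_k)}. \tag{7}$$

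The first equality holds because extending a path and then completing it has the same law as completing it directly. The second is (c), since by (a) the ratio $H_k/H_{k-1}$ is constant under each $P_{k-1}^n$. The third follows from (2). Multiplying (7) by $\nu_{k-1}(H_k)$ gives (3), and hence $\mathbb E_N\nu_k(\psi)=P(\psi)$ for every $k$.

Next use the independence in (b), Jensen's inequality $P_k^n(g/H_k)^2\le P_k^n(g^2/H_k^2)$, and (7) with $\psi=g^2/H_k$. This choice of $\psi$ is allowed because $H_k$ is known given $\mathcal F_{k-1}$. Together with $\underline h\le H_k\le1$, these give

$$\operatorname{Var}'\nu_k(g)\le\frac{\nu_{k-1}(H_k)^2}{N^2}\sum_n\mathbb E'P_k^n(g^2/H_k^2)=\frac{\nu_{k-1}(H_k)\,\nu_{k-1}(g^2/H_k)}N\le\frac{\nu_{k-1}(1)\,\nu_{k-1}(g^2/\underline h)}N.$$

The two factors in the last numerator have means $1$ and $P(g^2/\underline h)$. By (3) and Cauchy–Schwarz,

$$\mathbb E_N|\nu_k(g)-\nu_{k-1}(g)|\le\mathbb E_N\sqrt{\operatorname{Var}'\nu_k(g)}\le\sqrt{P(g^2/\underline h)/N}.$$

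Sum over $k=1,\dots,K$. □

**Proof of Theorem 2.** By scaling, assume $\|f\|_\infty\le1$. Put $D(\varphi)=P(h_t\varphi)-\nu_K(\tilde h_t\varphi)$. For $|\varphi|\le1$, Theorem 1 with $g=\tilde h_t\varphi$ gives

$$\mathbb E_N|D(\varphi)|\le P(|h_t-\tilde h_t|)+K\sqrt{\kappa_t/N}.$$

By (4) and $P(h_t)=Z$,

$$Z\big(\pi_t(f)-\tilde\pi_t^N(f)\big)=D(f)-\tilde\pi_t^N(f)\,D(1).$$

Since $|\tilde\pi_t^N(f)|\le1$, the right side has absolute value at most $|D(f)|+|D(1)|$. Taking expectations proves (5), and Proposition 1 then gives (6). □
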